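\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{procedure}{Procedure}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\kp}{\mathbin{\widetilde\otimes}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Testing Separability of Centered Gaussian Functional Time Series
under Arbitrary Stationary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
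Tests of separability for panels of functional time series rest on weak
dependence conditions that are regarded as unverifiable. We show that for
centered Gaussian panels these conditions can be dropped at no asymptotic
cost. We add a scalar correction, computed from the sample autocovariances,
to the critical value of the test of Constantinou, Kokoszka and Reimherr
for the lag zero covariance. The corrected test has level $\alpha$ for every
sample size, every panel size and every centered stationary Gaussian
sequence, including long memory and nonergodic ones. Under the original
weak dependence condition, Gaussian or not, the correction tends to zero.
The test is consistent against every ergodic Gaussian alternative, and it
attains the optimal rate under polynomial long memory. The same correction
gives finite sample confidence intervals for Gaussian autocovariances. An
unknown mean can be allowed if the null hypothesis requires a common panel
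factor at all lags. On a non-Gaussian class defined by a fourth moment bound
and a small ball bound, a second test is valid at the price of a constant
factor in the detection radius, and the order of this factor is sharp. The
correction contains a constant that depends only on $\alpha$, which we do
not evaluate.
\end{abstract}

\section{Introduction}\label{s:i}

Let $X_1,\dots,X_N$ be consecutive observations of a stationary panel of
curves, $X_n(t)=[X_{n1}(t),\dots,X_{nS}(t)]^T$. Its covariance is called
\emph{separable} when
\[
\Cov(X_{ns}(t),X_{ns'}(t'))=c_1(s,s')\,c_2(t,t').
\]
The members of such a panel share their functional principal components,
and its covariance is cheap to store and to invert. For independent $X_n$,
tests of this property were developed by Aston et al.\ (2017), Constantinou
et al.\ (2017) and Bagchi and Dette (2020). Recent work on matrix data
includes Masak et al.\ (2026) and Virta and Matsuda (2026). Constantinou,
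Kokoszka and Reimherr (2018), CKR in what follows, allowed dependence across
$n$ and calibrated their test with a Bartlett estimator of a long-run
covariance. Later contributions for dependent data include Dette et al.\
(2022, 2025) and Bai et al.\ (2026).

The time series tests known to us are asymptotic, and they assume that the
dependence dies out fast enough. CKR point out that their condition of this
kind cannot be checked. This matters: at every fixed $N$, their test rejects
some separable Gaussian autoregressions with probability arbitrarily close
to one (Remark~\ref{r:one}).

For inference on a mean the difficulty has no remedy, because a slowly
varying component cannot be told from a shift. P\"otscher (2002) shows that
estimating the spectral density at zero is an ill-posed problem.
Preinerstorfer and P\"otscher (2016) establish severe size and power defects
of autocorrelation robust tests in Gaussian regression. For suitable designs,
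P\"otscher and Preinerstorfer (2018) restore the size with a worst case
critical value. A covariance is the mean of $X_n\otimes X_n$, so one might
expect that here too one must either restrict the dependence or give up power.

We show that centered Gaussian sequences force no such choice. A single test
has the following three properties.
\begin{enumerate}
\item Its rejection probability under separability is at most $\alpha$ for
every $N$, every $S$ and every centered stationary Gaussian sequence
(Theorem~\ref{t:level}).
\item Under the assumption of CKR, which does not require normality, its
critical value differs from theirs by $o_P(1)$. When the null limit is
nondegenerate, the two tests therefore have the same local power
(Theorem~\ref{t:free}).
\item It detects every ergodic Gaussian alternative, and under polynomial
long memory it does so at the optimal rate, without knowledge of the memory
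parameter (Theorem~\ref{t:power}).
\end{enumerate}
The construction also applies to autocovariances and regression
coefficients. Even for scalar series, we know of no earlier confidence
interval for a covariance that is valid over all centered stationary Gaussian
sequences and has the usual asymptotic length under weak dependence.

These results cannot be obtained from a better long-run variance estimator,
since no uniformly consistent one exists (Remark~\ref{r:var}). Instead, the
data can certify that the usual estimator is adequate. The dependence it
misses is bounded, up to a small term, by the expectation of a polynomial of
degree four in the observations. By the inequality of Carbery and Wright
(2001), a Gaussian polynomial is rarely much smaller in absolute value than
its expectation. One evaluation of the polynomial thus gives an upper
confidence bound for the missed dependence.

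Our polynomial is related to the goodness of fit statistic of Milh{\o}j
(1981). The normal approximation follows the Malliavin--Stein proof of the
theorem of Breuer and Major (1983); see Nourdin and Peccati (2012). The aim
of combining finite sample validity with asymptotic efficiency is that of
Romano and Wolf (2000), who achieved it for the mean of bounded independent
observations.

Section~\ref{s:ap} fixes the notation and the assumptions.
Section~\ref{s:da} derives the test and states the main results.
Section~\ref{s:det} describes the computations and treats an unknown mean.
Section~\ref{s:ng} examines what remains true without normality. The proofs
are collected in the Supporting Information.

\section{Assumptions and problem formulation}\label{s:ap}

The observations take values in $\HH=\HH_1\otimes\HH_2$, where $\HH_1$ and
$\HH_2$ are real separable Hilbert spaces. A panel corresponds to
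$\HH_1=\RR^S$ and $\HH_2=L^2([0,1])$, but both spaces may be infinite
dimensional. For $x,y\in\HH$, we write $x\otimes y$ for the operator
$z\mapsto\langle y,z\rangle x$. For operators, $\|\cdot\|$ is the
Hilbert--Schmidt norm, and $A\kp B$ is the tensor product of an operator on
$\HH_1$ with one on $\HH_2$. The partial traces of trace class operators are
determined by
\[
\Tr_1(A\kp B)=\Tr(A)B,\qquad \Tr_2(A\kp B)=\Tr(B)A .
\]
They need not be continuous in $\|\cdot\|$, so we also use the norm
\[
\|M\|_\star^2=\|M\|^2+\|\Tr_1M\|^2+\|\Tr_2M\|^2+|\Tr M|^2 .
\]
It comes from an inner product and is at most twice the trace norm. In
particular,
\begin{equation}\label{e:star}
\|x\otimes y\|_\star\le2\|x\|\|y\|,\qquad
\|M\|_\star\le 2\Tr M\quad\text{if }M\ge0 .
\end{equation}

For a centered stationary sequence put $C_h=E[X_{n+h}\otimes X_n]$ and
$C=C_0$. We always assume $C\neq0$, and we set
\[
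\tau=\Tr C,\qquad A=\Tr_2C/\tau,\qquad B=\Tr_1C/\tau,\qquad
\Delta(C)=C-\tau\,A\kp B .
\]
The covariance $C$ is separable exactly when $\Delta(C)=0$, so the problem is
\[
H_0:\ \Delta(C)=0\qquad\text{vs.}\qquad H_A:\ \Delta(C)\neq0 .
\]
The null hypothesis says nothing about the other lags. A test has
\emph{level $\alpha$} on a class of sequences if it rejects with probability
at most $\alpha$ for every member that satisfies $H_0$.

The finite sample guarantee holds under the following assumption, which
places no restriction on the spectral measure.

\begin{assumption}\label{a:G}
The sequence $\{X_n\}$ is centered, stationary and Gaussian.
\end{assumption}

The cost of the guarantee is assessed under the assumption of CKR. It is
based on a notion of H\"ormann and Kokoszka (2010). Write
$\nu_p(Z)=(E\|Z\|^p)^{1/p}$.

\begin{definition}
Let $Z_n=g(u_n,u_{n-1},\dots)$ be Hilbert space valued, with iid $u_n$ and
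$\nu_p(Z_n)<\infty$. Let $Z_{n,k}$ be obtained by replacing
$u_{n-k-1},u_{n-k-2},\dots$ with independent copies. The sequence is
\emph{$L^p$--$m$--approximable} if $\sum_k\nu_p(Z_n-Z_{n,k})<\infty$.
\end{definition}

\begin{assumption}\label{a:W}
The sequence $\{X_n\}$ is centered and $L^4$--$m$--approximable.
\end{assumption}

\section{Derivation of the test and its justification}\label{s:da}

For $|h|<N$ let $\wh C_h=N^{-1}\sum_nX_{n+h}\otimes X_n$, where both indices
run over $1,\dots,N$. Put $\wh C=\wh C_0$, and define $\wh A,\wh B$ from
$\wh C$ as $A,B$ were defined from $C$. If $\wh C=0$, no test rejects. The
statistic of CKR is
\[
\wh T=N\|\Delta(\wh C)\|^2 .
\]
The derivative of $\Delta$ at $C$ is the linear map
\[
L_{A,B}M=M-A\kp\Tr_1M-\Tr_2M\kp B+\Tr(M)\,A\kp B ,
\]
which we estimate by $\wh L=L_{\wh A,\wh B}$.

Choose an integer bandwidth $1\le q\le\sqrt N$, and let $w_h=(1-|h|/q)_+$.
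Let $e_1,\dots,e_N$ be centered jointly Gaussian variables, independent of
the data, with $Ee_ne_m=w_{n-m}$. As in the dependent wild bootstrap of Shao
(2010), put
\[
\xi^*=N^{-1/2}\sum_{n=1}^Ne_n\,(X_n\otimes X_n-\wh C).
\]
Given the data, $\xi^*$ is Gaussian and its covariance is the Bartlett
estimator. Let $\wh z$ be the conditional $(1-\alpha)$ quantile of
$\|\wh L\xi^*\|$. The \emph{uncorrected test} rejects if $\wh T^{1/2}>\wh z$.
This is the test of CKR, without dimension reduction and with the divisor $N$
at all lags.

\begin{remark}\label{r:one}
In $\RR^2\otimes\RR^2$, let the four coordinates be independent Gaussian
AR(1) sequences with variance one and a common coefficient. Then $H_0$ and
both assumptions hold. Fix $N$ and let the coefficient tend to one. The
sample converges in law to $(X_1,\dots,X_1)$. Hence $\wh z\to0$, while
$\wh T$ converges in law to $N\|\Delta(X_1\otimes X_1)\|^2$, which is almost
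surely positive. The uncorrected test thus has size one.
\end{remark}

\begin{remark}\label{r:var}
Even when $\Tr\wh C$ is asymptotically normal, its variance cannot be
estimated with uniformly small relative error. In $\RR^2$ let
\[
X_n=N^{-1/2}\,\mathrm{Re}\sum_{0<j<N/2}Z_je^{2\pi ijn/N},
\]
where the $Z_j\in\mathbb C^2$ are independent circular Gaussian vectors with
covariances $F_j$. Then $\Tr\wh C=\sum_j\|Z_j\|^2/(2N)$. Draw the $F_j$
independently, either as projections onto uniformly distributed complex
lines, or as $U_j$ times the identity with $U_j$ uniform on $(0,1)$. In both
cases $Z_j$ is unitarily invariant and $\|Z_j\|^2$ is standard exponential,
so the data have the same law. Yet $\Var(\|Z_j\|^2\mid F_j)$ equals $1$ in
the first case and $2U_j^2$, with mean $2/3$, in the second.
\end{remark}

We therefore keep the Bartlett estimator and measure how far it can be
trusted. Define
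\begin{equation}\label{e:diag}
\wh v=\frac12\sum_{|h|<N}\|\wh C_h\|_\star^2,\qquad
\wh u=\sum_{|h|<q}w_h\|\wh C_h\|_\star^2,\qquad
\wh\delta=\Big|1-\frac{\wh u}{\wh v}\Big|+\frac q{\sqrt N}.
\end{equation}
Under weak dependence, the sampling errors at the long lags add up to as much
as the short lags contribute. This explains the factor $1/2$: both $\wh v$
and $\wh u$ then estimate $\sum_h\|C_h\|_\star^2$. Dependence beyond lag $q$
raises the expectation of $\wh v-\wh u$. Since $\wh u\le2\wh v$, we always
have $\wh\delta\le2$.

The \emph{corrected test} rejects $H_0$ if
\begin{equation}\label{e:test}
\wh T^{1/2}>\wh r,\qquad\text{where}\qquad
\wh r=\wh z+K_\alpha\,\wh\delta^{\,1/16}\,\wh v^{\,1/2}.
\end{equation}
The constant $K_\alpha$ is supplied by our main result.

\begin{theorem}\label{t:level}
For every $\alpha\in(0,1)$ there is a constant $K_\alpha$, depending on
$\alpha$ alone, with the following property. Under Assumption~\ref{a:G}, for
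all $\HH_1,\HH_2$, all $N\ge1$ and all $1\le q\le\sqrt N$,
\[
P\big(\sqrt N\,\|\Delta(\wh C)-\Delta(C)\|>\wh r\big)\le\alpha .
\]
In particular, the corrected test has level $\alpha$ on the class of all
centered stationary Gaussian sequences.

The same bound holds for $\sqrt N\|L(\wh C-C)\|$ if $L$ is the identity, or
if $L=\langle M,\cdot\rangle$ with $\|M\|\le1$, provided that $L$ replaces
$\wh L$ in the definition of $\wh z$.
\end{theorem}

The theorem does not assume $H_0$, so it also gives a confidence interval for
the size $\|\Delta(C)\|$ of the departure from separability. Applied to
$(X_n,X_{n+h})$, its last part gives intervals for autocovariances. A
regression slope solves an equation $\langle M_\beta,C\rangle=0$, so
confidence sets for it follow by inversion. The correction $\wh r-\wh z$ does
not depend on $L$, and the next result shows that it vanishes under weak
dependence.

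\begin{theorem}\label{t:free}
Fix the sequence $\{X_n\}$, and let $N\to\infty$, $q\to\infty$ and
$q/\sqrt N\to0$.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{a:W} holds, or that
Assumption~\ref{a:G} holds and $\sum_h(\Tr C_h)^2<\infty$. Then
$\wh r-\wh z\to0$ in probability.
\item[(ii)] Suppose that Assumption~\ref{a:W} and $H_0$ hold. Then $\wh T$
converges in law to a weighted sum of chi-square variables. If this limit is
not identically zero, the rejection probability of the corrected test tends
to $\alpha$, and the probability that the corrected and uncorrected tests
disagree tends to zero. The latter remains true under every contiguous
sequence of alternatives.
\end{enumerate}
\end{theorem}

The bandwidth of order $N^{1/3}$ used by CKR satisfies these conditions.
Under strong dependence the correction need not vanish, but the test remains
powerful. The relevant scale is
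\[
\sigma_N^2=\frac1{N^2}\sum_{n,m=1}^N(\Tr C_{n-m})^2 .
\]

\begin{theorem}\label{t:power}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:G} and $H_A$,
\[
P(\wh T^{1/2}\le\wh r)\le K'_\alpha\,\sigma_N^2/\|\Delta(C)\|^2,
\]
where $K'_\alpha$ depends only on $\alpha$. If the sequence is ergodic, then
$\sigma_N\to0$.
\item[(ii)] Let $\HH_1$ and $\HH_2$ have dimension at least two, and let
$\beta>0$, $\beta\ne1/2$. Let $\mathcal G_\beta$ consist of the sequences
that satisfy Assumption~\ref{a:G} and $|\Tr C_h|\le4(1+|h|)^{-\beta}$ for all
$h$. Then $\sigma_N=O(N^{-\min(\beta,1/2)})$ uniformly on $\mathcal G_\beta$,
and this detection rate is optimal. Namely, for every $N$ and
$\eta\in(0,1/2]$, the class $\mathcal G_\beta$ contains an alternative with
\[
\|\Delta(C)\|\ge\eta\,N^{-\min(\beta,1/2)}/4
\]
against which every test of level $\alpha$ on $\mathcal G_\beta$ has power at
most $\alpha+\eta$.
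\end{enumerate}
\end{theorem}

\section{Details of implementation}\label{s:det}

The test requires no choice of a number of principal components and no arrays
of order eight.

\begin{procedure}\label{p:main}\mbox{}

\noindent{\bf 1.} Compute $\wh C$, $\wh A$, $\wh B$ and $\wh T$.

\noindent{\bf 2.} Obtain $\wh z$ by simulating $\|\wh L\xi^*\|$. The $e_n$
can be generated as moving sums of $q$ iid standard normal variables, divided
by $\sqrt q$.

\noindent{\bf 3.} Compute $\wh u$ from \eqref{e:diag}.

\noindent{\bf 4.} Compute $d_j=N^{-1/2}\sum_nX_ne^{-i\pi jn/N}$,
$1\le j\le2N$, by a zero padded fast Fourier transform. For a panel, $d_j$
consists of curves $d_{j1},\dots,d_{jS}$, and Parseval's identity gives
\[
\wh v=\frac1{2N}\sum_{j=1}^{2N}
\Big(\|d_j\|^4+\sum_{s,s'}|\langle d_{js},d_{js'}\rangle|^2\Big).
\]

\noindent{\bf 5.} Reject according to \eqref{e:test}.
\end{procedure}

We have not evaluated $K_\alpha$ or optimized the exponent $1/16$, and we make
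no claim about the power at moderate sample sizes. Replacing $K_\alpha$ by any
sequence $K_N\to\infty$ gives a fully specified test. It has level $\alpha$ on
the whole Gaussian class once $K_N\ge K_\alpha$. It retains the conclusions of
Theorem~\ref{t:free} whenever $K_N\wh\delta^{\,1/16}\to0$ in probability.

Centering is harmless under weak dependence, but not in our setting. If the
mean is unknown, suppose that $N+\ell$ observations are available, where
$\ell=\lceil N^{2/3}\rceil$. We then apply Procedure~\ref{p:main} to
\begin{equation}\label{e:filter}
\widetilde X_n=X_n-\frac1\ell\sum_{j=1}^\ell X_{n+j},\qquad 1\le n\le N .
\end{equation}
The finite sample guarantee now concerns a stronger null hypothesis, which is
satisfied by the null models in the simulations of CKR:
\[
H_0':\ \text{there are operators $A$ and $B_h$ such that }
C_h=A\kp B_h\text{ for all }h .
\]
Here $C_h$ is the autocovariance of the centered sequence. Part (iii) below
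shows that some strengthening of $H_0$ is needed.

\begin{theorem}\label{t:mean}
\begin{enumerate}
\item[(i)] For every stationary Gaussian sequence that satisfies $H_0'$,
whatever its mean, the corrected test applied to \eqref{e:filter} rejects with
probability at most $\alpha$.
\item[(ii)] Let $X_n-EX_n$ satisfy the conditions of
Theorem~\ref{t:free}(ii), with a nonzero limit. With probability tending to
one, the test in (i) agrees with the uncorrected test applied to $X_n-EX_n$,
$1\le n\le N$.
\item[(iii)] Let $\HH_1=\RR^S$. Suppose that a test is invariant under adding
a common element of $\HH$ to all observations, and has level $\alpha$ for
$H_0$ on the class of all stationary Gaussian sequences. Then its power is at
most $\alpha$ against every stationary Gaussian alternative.
\end{enumerate}
\end{theorem}

\section{Non-Gaussian panels}\label{s:ng}

Without normality, the autocovariances can still be left unrestricted if the
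shape of the distribution is controlled.

\begin{definition}
Let $\kappa\ge1$ and $\lambda\ge2$. A centered stationary sequence with finite
fourth moments belongs to $\mathcal L_N(\kappa,\lambda)$ if the vector
$(X_1,\dots,X_N)$ has two properties.
\begin{enumerate}
\item Every bounded quadratic form has variance at most $\kappa$ times its
variance under the Gaussian law with the same covariance.
\item Every bounded linear form $\zeta$ with variance one satisfies
$P(|\zeta|<t)\le\lambda t$ for all $t>0$.
\end{enumerate}
\end{definition}

An example is $X_n=\sum_{j\in\mathbb Z}\sum_{k\ge1}\psi_{jk}\,\epsilon_{n-j,k}$,
where the $\epsilon_{j,k}$ are iid standardized variables with a finite fourth
moment and a density bounded by $b$. The coefficients $\psi_{jk}\in\HH$ need
only satisfy $\sum\|\psi_{jk}\|^2<\infty$, which is necessary for the series
to converge. The first property holds with
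$\kappa=\max\{1,(E\epsilon^4-1)/2\}$. The second holds with
$\lambda=\max\{2,2\sqrt2\,b\}$, because linear combinations with variance one
have densities bounded by $\sqrt2\,b$ (Rudelson and Vershynin, 2015,
Theorem~1.2).

\begin{theorem}\label{t:ng}
Let $\HH_1$ and $\HH_2$ have dimension at least two.
\begin{enumerate}
\item[(i)] There are constants $K,K'$, depending only on $\alpha$ and
$\lambda$, such that the test that rejects when $\wh T>K\kappa\wh v$ has level
$\alpha$ on $\mathcal L_N(\kappa,\lambda)$ for every $N$. Its type II error is
at most $K'\kappa^2\sigma_N^2/\|\Delta(C)\|^2$ on this class, and at most
$K'\kappa\,\sigma_N^2/\|\Delta(C)\|^2$ under Assumption~\ref{a:G}.
\item[(ii)] There is an iid Gaussian alternative with $\Tr C\le4$ and
\[
\|\Delta(C)\|\ge\tfrac14\min\{1,\sqrt{(\kappa-1)/N}\}
\]
against which every test of level $\alpha$ on $\mathcal L_N(\kappa,\lambda)$
has power at most $2\alpha$.
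\item[(iii)] There is a fixed iid Gaussian alternative with the following
property. For every $N$, every test of level $\alpha$ on the class of
sequences that satisfy Assumption~\ref{a:W} and $E\|X_n\|^4\le100$ has power
at most $2\alpha$ against it.
\end{enumerate}
\end{theorem}

There are thus three regimes. Validity over all centered Gaussian sequences
costs no local power. Validity over $\mathcal L_N(\kappa,\lambda)$, for
$2\le\kappa\le N$ and $\alpha<1/2$, multiplies the detection radius against
iid Gaussian alternatives by a factor of order $\sqrt\kappa$. Validity over
the whole class of CKR rules out consistency, in the spirit of Bahadur and
Savage (1956). The null sequence used in (ii) is not linear, and we do not
determine the exact price for the smaller class of linear processes.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
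\item Aston, J. A. D., Pigoli, D. and Tavakoli, S. (2017). Tests for
separability in nonparametric covariance operators of random surfaces.
\emph{Ann. Statist.} 45, 1431--1461.
\item Bagchi, P. and Dette, H. (2020). A test for separability in covariance
operators of random surfaces. \emph{Ann. Statist.} 48, 2303--2322.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain
statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}
27, 1115--1122.
\item Bai, L., Dette, H. and Yuan, Z. (2026). Validating spatial-temporal
separability for stationary processes. arXiv:2603.26369.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30, 207--216.
\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear
functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\item Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}.
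Holden-Day.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res.
Lett.} 8, 233--248.
\item Constantinou, P., Kokoszka, P. and Reimherr, M. (2017). Testing
separability of space-time functional processes. \emph{Biometrika} 104,
425--437.
\item Constantinou, P., Kokoszka, P. and Reimherr, M. (2018). Testing
separability of functional time series. \emph{J. Time Series Anal.} 39,
731--747.
\item Dette, H., Dierickx, G. and Kutta, T. (2022). Quantifying deviations
from separability in space-time functional processes. \emph{Bernoulli} 28,
2909--2940.
\item Dette, H., Dierickx, G. and Kutta, T. (2025). Testing covariance
separability for continuous functional data. \emph{J. Time Series Anal.} 46,
402--420.
\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data.
\emph{Ann. Statist.} 38, 1845--1884.
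\item Masak, T., Mayrhofer, M. and Radoji\v{c}i\'c, U. (2026). Testing
covariance separability in high dimensions. arXiv:2607.08388.
\item Milh{\o}j, A. (1981). A test of fit in time series models.
\emph{Biometrika} 68, 177--187.
\item Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with
Malliavin Calculus}. Cambridge University Press.
\item P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence
sets for ill-posed estimation problems with applications to spectral density
and persistence estimation, unit roots, and estimation of long memory
parameters. \emph{Econometrica} 70, 1035--1065.
\item P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of
autocorrelation robust tests. \emph{J. Econometrics} 207, 406--431.
\item Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of
heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory}
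32, 261--358.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference
and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for
linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.},
9594--9617.
\item Shao, X. (2010). The dependent wild bootstrap. \emph{J. Amer. Statist.
Assoc.} 105, 218--235.
\item Virta, J. and Matsuda, T. (2026). Asymptotic testing of covariance
separability for matrix elliptical data. arXiv:2601.16684.
\end{list}}

\newpage
\centerline{\Large\bf Supporting Information}
\appendix

\section{Proofs of the results of Section~\ref{s:da}}\label{s:pA}

Up to the end of the proof of Theorem~\ref{t:level}, the constants
$c_1,c_2,\dots$ and those implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ are
positive and absolute. Sums over $h$ run over $|h|<N$ unless indicated
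otherwise. The symbols $P^*,E^*$ are conditional on the data, and $\int$ is
the average over $\omega\in[-\pi,\pi]$.

Put $\rho_h=\|C_h\|_\star=\rho_{-h}$, $b_h=1-|h|/N$, and
\begin{gather*}
v=\sum_h\rho_h^2,\qquad v_0=\sum_hb_h^2\rho_h^2,\qquad
v_1=\sum_hb_h^2(\Tr C_h)^2,\\
D=\sum_hb_h^2(1-w_h)\rho_h^2,\qquad \delta=\frac Dv+\frac q{\sqrt N}\le2 .
\end{gather*}
We will show that the error of the uncorrected test is controlled by $\delta$,
and that $\wh\delta$ is rarely much smaller than $\delta$. We also write
\[
\xi=\sqrt N(\wh C-C),\qquad
\xi^\circ=N^{-1/2}\sum_ne_n(X_n\otimes X_n-C).
\]
In the complexification of $\HH$, let
\[
d(\omega)=N^{-1/2}\sum_nX_ne^{-in\omega},\qquad
I(\omega)=d(\omega)d(\omega)^*=\sum_h\wh C_he^{-ih\omega},\qquad f=EI .
\]
The two partial traces of the rank one operator $I$ have equal norms.
Parseval's identity therefore gives
\begin{equation}\label{e:pars}
\wh v=\frac12\int\|I\|_\star^2=\int\big(\|d\|^4+\|\Tr_2I\|^2\big),\qquad
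v_0=\int\|f\|_\star^2,\qquad v_1=\int(\Tr f)^2 .
\end{equation}
In particular, $\int\|d\|^4\le\wh v\le2\int\|d\|^4$.

For any $A',B'$ we have
$L_{A',B'}C=\Delta(C)+\tau(A'-A)\kp(B'-B)$. Applying this to both $C$ and
$\wh C$ yields the exact identity
\begin{equation}\label{e:lin}
\sqrt N\big(\Delta(\wh C)-\Delta(C)\big)=L_{\wh A,B}\,\xi .
\end{equation}
The operators $A,B,\wh A,\wh B$ have norm at most one, and
\[
\tau(\wh A-A)=\Tr_2(\wh C-C)-\wh A\,\Tr(\wh C-C).
\]
The same holds for $B$ with $\Tr_1$. Hence, if $L'$ is any of $L_{A,B}$,
$L_{\wh A,B}$ and $\wh L$, then
\begin{equation}\label{e:Lip}
\|L'M\|\le2\|M\|_\star,\qquad
\|(L'-L_{A,B})M\|\lesssim\frac{\|\xi\|_\star}{\tau\sqrt N}\,\|M\|_\star .
\end{equation}

The first lemma does not use normality. Its first inequality is a version of
Wiener's observation on nonnegative positive definite functions.

\begin{lemma}\label{l:v}
For every centered stationary sequence with finite second moments,
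\[
v\le64v_0\le256v_1\le256N\sigma_N^2,\qquad \frac v{N\tau^2}\le512\,\delta .
\]
\end{lemma}

\begin{proof}
Let $\{X_n'\}$ be an independent copy of the sequence, and put
$Z_n=X_n\otimes X_n'$. Writing out the four terms of the inner product shows
that $E\langle Z_{n+h},Z_n\rangle_\star=\rho_h^2$. Thus
\[
s_k:=E\|Z_1+\dots+Z_k\|_\star^2=\sum_{|h|<k}(k-|h|)\rho_h^2 ,
\]
and $s_{4k}\le16s_k$ by the triangle inequality. Take $k=\lceil N/2\rceil$.
Since $b_h\ge1/2$ for $|h|<k$, we get $Nv\le s_{4k}\le16s_k\le64Nv_0$.
Next, $v_0\le4v_1$ by \eqref{e:star} and \eqref{e:pars}, and
$v_1\le\sum_hb_h(\Tr C_h)^2=N\sigma_N^2$.

Finally, $\rho_h\le2\tau$ and $\sum_hw_h=q$. Hence $v\le8N\tau^2$ and
$v\le64(D+4q\tau^2)$. It follows that
$v/(N\tau^2)\le512D/v+256q/N$.
\end{proof}

\paragraph{Reduction to finite dimensions.}
Let Assumption~\ref{a:G} hold. Replace $X_n$ by $(\Pi_k\kp\Pi_k')X_n$, where
$\Pi_k$ and $\Pi_k'$ are finite rank projections increasing to the identities.
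For fixed $N$, the operators $X_n\otimes X_m$ converge in trace norm, almost
surely and in every $L^p$, so all our moment bounds pass to the limit. The
statistics $\Delta(\wh C)$, $\wh u$ and $\wh v$ converge almost surely. So does
$\wh z$, because the norm of a centered Gaussian vector is either zero or has
a strictly increasing distribution function on $(0,\infty)$. The event in
Theorem~\ref{t:level} is a strict inequality, so its probability bound passes
to the limit by Fatou's lemma. Until that theorem is proved, we therefore take
$\HH_1$ and $\HH_2$ to be finite dimensional.

Let $L$ denote $L_{A,B}$, or one of the fixed maps in the second part of the
theorem. A \emph{form} is a product of one or two expressions of the type
\[
\langle L(x\otimes x'),L(y\otimes y')\rangle\qquad\text{or}\qquad
\langle x\otimes x',y\otimes y'\rangle_\star .
\]
For its arguments we substitute observations from $\{X_n\}$ or from
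independent copies of this sequence. By Wick's formula, the expectation of a
form is a sum over the pairings of its arguments.

\begin{lemma}\label{l:wick}
The term that belongs to a pairing is $O(\prod\rho_{n-m})$. The product runs
over the pairs, and $n,m$ are the time indices in a pair.
\end{lemma}

\begin{proof}
In coordinates, the term is a sum of a bounded number of expressions of the
following kind. The entries of several arrays are multiplied, every index
occurs exactly twice, and all indices are summed. The arrays are one
$C_{n-m}$ (or zero) for each pair, and possibly copies of $A$, $B$ or $M$.

An index can occur twice within one array only if this array is some
$C_{n-m}$. Summing over such indices replaces $C_{n-m}$ by a partial trace or
by its trace. In every case the resulting array has Euclidean norm at most
$\rho_{n-m}$, while $A,B,M$ have norm at most one.

Now no array has a repeated index. Contract two arrays over all their common
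indices. By the Cauchy--Schwarz inequality, the norm of the result is at most
the product of the two norms, and the result again has no repeated index.
Repeat until a scalar remains.
\end{proof}

Subtracting an expectation removes the pairings that stay inside the centered
factor. Lemma~\ref{l:wick} and the inequality
$2\rho_j\rho_k\le\rho_j^2+\rho_k^2$ thus give the first two bounds in
\begin{equation}\label{e:mom}
E\|\wh C_h-E\wh C_h\|_\star^2\lesssim\frac vN,\qquad
E\|\xi\|_\star^2+E\|\xi^\circ\|_\star^2\lesssim v,\qquad
E\|\xi^*-\xi^\circ\|_\star^2\lesssim\frac{qv}N .
\end{equation}
The third follows from $\xi^\circ-\xi^*=N^{-1}(\sum_ne_n)\,\xi$.

The next lemma shows that a small $\wh\delta$ certifies a small $\delta$. We
use Theorem~8 of Carbery and Wright (2001) in the following form. If $p$ is a
real polynomial of degree at most four in finitely many jointly Gaussian
variables, then
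\begin{equation}\label{e:CW}
P(|p|<\eta\,E|p|)\lesssim\eta^{1/4},\qquad\eta>0 .
\end{equation}

\begin{lemma}\label{l:cert}
\begin{enumerate}
\item[(a)] $v_0\le E\wh v\le6v_1$.
\item[(b)] For $\eta\in(0,1]$, outside an event of probability
$O(\eta^{1/4})$, we have $\wh v\gtrsim\eta v$ and
$\wh\delta\gtrsim\eta^2\delta$.
\item[(c)] If $\delta\le1/128$, then $P(\wh v<v/1024)\lesssim\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\omega$. Let $d_{st}$ be the coordinates of $d$ in a real product
basis, and put $g_{st,s't'}=E[d_{st}d_{s't'}]$. Wick's formula gives
\begin{align*}
E\|d\|^4&=(\Tr f)^2+\|f\|^2+\sum|g_{st,s't'}|^2,\\
E\|\Tr_2I\|^2&=\|\Tr_2f\|^2+\|\Tr_1f\|^2
+\sum g_{st,s't'}\,\overline{g_{s't,st'}} .
\end{align*}
By the Cauchy--Schwarz inequality, the two sums involving $g$ have a
nonnegative total. Therefore
\begin{equation}\label{e:key}
\tfrac12E\|I\|_\star^2\ge\|f\|_\star^2,\qquad\text{with equality if }g=0 .
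\end{equation}
Integration gives the lower bound. The upper bound follows from
$E\|d\|^4\le3(E\|d\|^2)^2=3(\Tr f)^2$.

(b) Rescale so that $v=1$, and put
$\zeta^2=\sum_hw_h\|\wh C_h-E\wh C_h\|_\star^2$. Since $E\wh C_h=b_hC_h$, we
have $E\wh u=v_0-D+E\zeta^2$. By \eqref{e:mom}, $E\zeta^2\le c_1q/N$. Part (a)
then gives
\[
E(\wh v-\wh u)\ge D-c_1q/N .
\]
Both $\wh v-\wh u$ and $\wh v$ are polynomials of degree four. Apply
\eqref{e:CW} to them, and Markov's inequality to $\wh v$. Outside an event of
probability $O(\eta^{1/4})$,
\[
|\wh v-\wh u|\ge\eta\,(D-c_1q/N)_+,\qquad \eta/64\le\wh v\le1/\eta .
\]
Then $\wh\delta\ge\eta^2(D-c_1q/N)_++q/\sqrt N\ge\eta^2\delta/(1+c_1)$.

(c) With $v=1$ we have $v_0-D\ge1/128$. The triangle inequality gives
\[
(2\wh v)^{1/2}\ge\wh u^{1/2}\ge(v_0-D)^{1/2}-\zeta .
\]
Markov's inequality for $\zeta^2$ completes the proof.
\end{proof}

Put $W=\sqrt N\|\Delta(\wh C)-\Delta(C)\|$ and $W^*=\|\wh L\xi^*\|$. For the
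second part of the theorem, put instead $W=\|L\xi\|$ and $W^*=\|L\xi^*\|$. Let
$\Sigma$ be the covariance of $L\xi$, and let $G$ be a centered Gaussian
vector with covariance $\Sigma$, independent of everything else.

\begin{lemma}\label{l:approx}
Let $v=1$ and $0<\eps\le1$. There is a function $\mathcal E\ge0$ of the data,
with $E\mathcal E\lesssim\eps^{-2}\delta^{1/2}$, such that for all $t\ge0$
\begin{align}
P(W>t+\eps)&\le P(\|G\|>t)+O(\eps^{-2}\delta^{1/2}),\label{e:A1}\\
P(\|G\|>t+\eps)&\le P^*(W^*>t)+\mathcal E.\label{e:A2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} Fix a smooth nondecreasing function $\phi$ that
equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$\phi_t(x)=\phi((\|x\|-t)/\eps)$. This function lies between the indicators of
$\{\|x\|>t+\eps\}$ and $\{\|x\|>t\}$, and it is $O(1/\eps)$-Lipschitz. Its
Hessian is a linear combination of the identity and a rank one projection,
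with coefficients $O(\eps^{-2})$. Thus
\begin{equation}\label{e:hess}
|\langle\nabla^2\phi_t(x),Q\rangle|\lesssim\eps^{-2}[Q],\qquad
\text{where }[Q]=|\Tr Q|+\|Q\| .
\end{equation}
By \eqref{e:lin}, \eqref{e:Lip}, \eqref{e:mom} and Lemma~\ref{l:v},
\[
E\big|W-\|L\xi\|\big|+E\big|W^*-\|L\xi^\circ\|\big|
\lesssim\frac1{\tau\sqrt N}+\sqrt{\frac qN}\lesssim\delta^{1/2}.
\]
It remains to compare $E\phi_t(L\xi)$ and $E^*\phi_t(L\xi^\circ)$ with
$E\phi_t(G)$, uniformly in $t$. We will use that, by the Cauchy--Schwarz
inequality and $v=1$,
\begin{equation}\label{e:D}
\sum_hb_h(1-w_h)\rho_h^2\le D^{1/2}\le\delta^{1/2}.
\end{equation}

\emph{Step 2: the statistic.} With an independent copy $\{X_n'\}$, put
\[
F'=N^{-1/2}\sum_nL(X_n\otimes X_n'+X_n'\otimes X_n),\qquad
\Theta=\tfrac12E[F'\otimes F'\mid X_1,\dots,X_N].
\]
The coordinates of $F=L\xi$ are centered quadratic forms
$Z^TQ_iZ-\Tr Q_i$ in a standard normal vector $Z$, and
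$\Theta_{ij}=2\langle Q_iZ,Q_jZ\rangle$. Hence $E\Theta=\Sigma$. For
$F_s=\sqrt sF+\sqrt{1-s}\,G$, Gaussian integration by parts gives
\[
\frac d{ds}E\phi_t(F_s)=\tfrac12E\langle\nabla^2\phi_t(F_s),\Theta-\Sigma\rangle .
\]
By \eqref{e:hess}, $|E\phi_t(F)-E\phi_t(G)|\lesssim\eps^{-2}E[\Theta-\Sigma]$.

The operator $\Theta$ is a sum over $(n,m)$ in which $X_n'$ is paired with
$X_m'$. In the covariance of the terms $(n,m)$ and $(k,l)$, the variables
$X_n,X_m$ must be paired with $X_k,X_l$. Lemma~\ref{l:wick} thus gives
\[
E\big([\Theta-\Sigma]^2\big)\lesssim\frac1{N^2}\sum_{n,m,k,l}
\rho_{n-m}\rho_{m-l}\rho_{l-k}\rho_{k-n}=\frac{\Tr R^4}{N^2},
\]
where $R=(\rho_{n-m})_{n,m\le N}$. Write $R=R_1+R_2$ with
$R_1=(w_{n-m}\rho_{n-m})$. The operator norm of $R_1$ is at most
$\sum_hw_h\rho_h\le\sqrt q$, and $\|R_1\|^2\le N$. So $\Tr R_1^4\le qN$. By
\eqref{e:D}, $\Tr R_2^4\le\|R_2\|^4\le N^2\delta$. The triangle inequality for
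the Schatten $4$-norm now yields $E[\Theta-\Sigma]\lesssim\delta^{1/2}$. This
proves \eqref{e:A1}.

\emph{Step 3: the Bartlett estimator.} Put $Y_n=L(X_n\otimes X_n-C)$. Given the
data, $L\xi^\circ$ is Gaussian with covariance
\[
\Sigma^\circ=\sum_hw_hV_h,\qquad V_h=\frac1N\sum_nY_{n+h}\otimes Y_n .
\]
The same interpolation gives
\[
\sup_{t\ge0}|E^*\phi_t(L\xi^\circ)-E\phi_t(G)|
\lesssim\eps^{-2}[\Sigma^\circ-\Sigma].
\]
By Lemma~\ref{l:wick}, $[E\,Y_{n+h}\otimes Y_n]\lesssim\rho_h^2$; for the
Hilbert--Schmidt part, write its square with an independent copy of the
sequence. Since $\Sigma=\sum_hEV_h$, inequality \eqref{e:D} gives
$[\Sigma-E\Sigma^\circ]\lesssim\delta^{1/2}$.

Next consider the covariance of the terms $n$ and $k$ of $V_h$. Each term
contains four Gaussian factors, so a contributing pairing has at least two
pairs that join the two terms. All $\rho_j$ that occur are at most one. Hence
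\[
E\big([V_h-EV_h]^2\big)\lesssim\frac1{N^2}\sum_{n,k}\
\sum_{i\in\{n,n+h\}}\ \sum_{j\in\{k,k+h\}}\rho_{i-j}^2\lesssim\frac1N .
\]
Consequently
$E[\Sigma^\circ-E\Sigma^\circ]\lesssim q/\sqrt N\lesssim\delta^{1/2}$. This
proves \eqref{e:A2}.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:level}.}
Rescaling the observations does not change the event in question, so let
$v=1$. Write $K$ for $K_\alpha$, and put $\eps=\delta^{1/8}$. We treat small
and large $\eps$ separately.

Suppose first that $\delta\le1/128$ and $\eps<1-\alpha$. Let $z$ be the
smallest $t\ge0$ with $P(\|G\|>t)\le\alpha+\eps$. Since
$E\mathcal E\lesssim\eps^2$, we have $P(\mathcal E>\eps)\lesssim\eps$. If
$\mathcal E\le\eps$, then \eqref{e:A2} with $t=\wh z$ gives $\wh z\ge z-\eps$.
Now apply Lemma~\ref{l:cert}(b) with $\eta=\eps^4$, and
Lemma~\ref{l:cert}(c). Outside an event of probability $O(\eps)$, they give
$\wh\delta\gtrsim\eps^{16}$ and $\wh v\gtrsim1$. Altogether,
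\[
P\big(\wh r<z+(c_2K-1)\eps\big)\lesssim\eps .
\]
For $K\ge4/c_2$, inequality \eqref{e:A1} therefore yields
\[
P(W>\wh r)\le P\big(\|G\|>z+c_2K\eps/2\big)+c_3\eps .
\]
By \eqref{e:mom}, $\|G\|$ is an $O(1)$-Lipschitz function of a standard normal
vector. Let $\overline\Phi$ be the standard normal tail function. The Gaussian
isoperimetric inequality (Borell, 1975) gives
\begin{equation}\label{e:final}
P(W>\wh r)\le
\overline\Phi\big(\overline\Phi^{-1}(\alpha+\eps)+c_4K\eps\big)+c_3\eps .
\end{equation}
At $\eps=0$ the right side equals $\alpha$, and its derivative in $\eps$ is
\[
1+c_3-c_4K\,\big|\overline\Phi'\big(\overline\Phi^{-1}(\alpha)\big)\big| .
\]
Choose $K_1\ge4/c_2$, depending only on $\alpha$, that makes this derivative
negative. Then there is $\eps_0=\eps_0(\alpha)>0$ such that, for
$\eps\le\eps_0$, the above restrictions on $\delta$ and $\eps$ hold and the
right side of \eqref{e:final} is at most $\alpha$ for $K=K_1$. The right side
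decreases in $K$, so the same is true for all $K\ge K_1$.

Suppose now that $\eps>\eps_0$. Choose $\eta=\eta(\alpha)$ so that the
exceptional event in Lemma~\ref{l:cert}(b) has probability at most $\alpha/2$.
Outside this event, $\wh r\ge Ka$ for some $a=a(\alpha)>0$. By \eqref{e:lin},
\eqref{e:Lip} and \eqref{e:mom}, $EW^2\le c_5$. Hence
\[
P(W>\wh r)\le\alpha/2+c_5/(Ka)^2,
\]
which is at most $\alpha$ for $K\ge K_2(\alpha)$. Take
$K_\alpha=\max(K_1,K_2)$.\qed

\medskip

We return to general $\HH_1,\HH_2$. The next lemma is a standard martingale
approximation.

\begin{lemma}\label{l:m}
Let $p\in\{2,4\}$, let $\{Z_n\}$ be centered and $L^p$--$m$--approximable in a
separable Hilbert space, and let $\eta>0$. There is a centered, bounded,
finite dimensional sequence $Z_n'=g'(u_n,\dots,u_{n-J})$ such that
\[
\nu_p\Big(\sum_na_n(Z_n-Z_n')\Big)\le\eta\Big(\sum_n|a_n|^2\Big)^{1/2}
\]
for all finitely supported complex sequences $(a_n)$. The same bound holds for
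$\sum_na_nZ_n$, with a constant depending on $\{Z_n\}$ in place of $\eta$.
\end{lemma}

\begin{proof}
Let $Z_n^{(k)}=E[Z_n\mid u_n,\dots,u_{n-k}]$ and $Z_n^{(-1)}=0$. By Jensen's
inequality, $\nu_p(Z_n-Z_n^{(k)})\le\nu_p(Z_n-Z_{n,k})$. Hence the numbers
$\theta_k=\nu_p(Z_n^{(k)}-Z_n^{(k-1)})$ are summable. For fixed $k$, the
variables $Z_n^{(k)}-Z_n^{(k-1)}$ are martingale differences in reversed time.
By Burkholder's inequality, their weighted sum has $\nu_p$ norm
$O(\theta_k(\sum|a_n|^2)^{1/2})$.

Summing over all $k$ gives the last claim. Summing over $k>J$ handles
$Z_n-Z_n^{(J)}$ for large $J$. Finally, truncate $Z_n^{(J)}$, project it onto a
finite dimensional subspace and center it, to obtain $Z_n'$. The difference
has arbitrarily small $\nu_p$ norm, and its decomposition has only $J+1$
terms.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:free}.}
(i) We show that $\wh v=O_P(1)$ and $\wh v-\wh u\to0$ in probability. This
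suffices, because $\wh v\ge(\Tr\wh C)^2/2$ and $\Tr\wh C\to\tau>0$ in
probability under either assumption.

First let the sequence be bounded, finite dimensional and finitely dependent.
Then $E\|\wh C_h-E\wh C_h\|_\star^2=O(1/N)$ uniformly in $h$. Since
$q\to\infty$ and $q/N\to0$, we get $\wh u\to\sum_{h\in\mathbb Z}\rho_h^2$ in
probability. Let $f_\infty(\omega)=\sum_{h\in\mathbb Z}C_he^{-ih\omega}$. For
almost every $(\omega,\omega')$, the vectors $d(\omega),d(\omega')$ converge
jointly in law to independent circular Gaussian vectors with covariances
$f_\infty(\omega),f_\infty(\omega')$ (Brillinger, 1981, Section~4.4). Their
moments of every order are bounded uniformly in $N$ and in the frequency. By
the case of equality in \eqref{e:key}, the mean of
$\frac12\|I(\omega)\|_\star^2$ tends to $\|f_\infty(\omega)\|_\star^2$. The
covariance of these variables at $\omega$ and $\omega'$ tends to zero. By
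dominated convergence and \eqref{e:pars}, $\wh v$ converges in $L^2$ to
$\int\|f_\infty\|_\star^2=\sum_{h\in\mathbb Z}\rho_h^2$.

Write $|d|_4=(\int\|d\|^4)^{1/4}$. The quantities $\wh u^{1/2}$ and
$\wh v^{1/2}$ are seminorms of $I$, bounded by $(\int\|I\|_\star^2)^{1/2}$. For
any two samples, \eqref{e:star} thus gives
\begin{equation}\label{e:cont}
|\wh v-\wh v'|+|\wh u-\wh u'|\lesssim|d-d'|_4\,(|d|_4+|d'|_4)^3 .
\end{equation}
Under Assumption~\ref{a:W}, apply Lemma~\ref{l:m} with $p=4$ and
$a_n=N^{-1/2}e^{-in\omega}$. It shows that $E|d|_4^4$ is bounded and that
$E|d-d'|_4^4\le\eta^4$ for all $N$. The claim follows from the special case by
letting $\eta\to0$.

In the Gaussian case, the spectral measure has a density $f_\infty$ with
$\Tr f_\infty\in L^2$. The sequence has the law of a two-sided moving average
of Gaussian white noise with transfer function $\psi=f_\infty^{1/2}$, and
$\int\|\psi\|^4<\infty$. The Fej\'er means $\psi_J$ of $\psi$ define finite
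moving averages, which satisfy Assumption~\ref{a:W}. For their transforms $d'$
we have, uniformly in $N$,
\[
E|d-d'|_4^4\le3\int(E\|d-d'\|^2)^2\le3\int\|\psi-\psi_J\|^4\to0
\qquad(J\to\infty).
\]
So \eqref{e:cont} applies again.

(ii) Let $\mathbb K$ be the completion of the trace class operators in
$\|\cdot\|_\star$. By \eqref{e:star}, the sequence $X_n\otimes X_n-C$ is
$L^2$--$m$--approximable in $\mathbb K$. Apply Lemma~\ref{l:m} with
$a_n=N^{-1/2}$, and with $a_n=N^{-1/2}e_n$ conditionally on the $e_n$. Then
$\xi$ and $\xi^\circ$ are within $\eta$, in $L^2$, of their counterparts for a
bounded, finite dimensional, finitely dependent sequence. For such a sequence
the central limit theorem holds, and the Bartlett estimator is consistent.

Letting $\eta\to0$, we find that $\xi$ converges in law to a centered Gaussian
element $\xi_\infty$ of $\mathbb K$, and that the conditional law of
$\xi^\circ$ converges in probability to the same limit. The same is true of
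$\xi^*$, since $E^*\|\xi^*-\xi^\circ\|_\star^2\le(q/N)\|\xi\|_\star^2$.

By \eqref{e:lin} and \eqref{e:Lip}, both $\wh T^{1/2}$ and, conditionally,
$W^*$ converge in law to $\|L_{A,B}\xi_\infty\|$. If this variable is not
zero, its distribution function is continuous and strictly increasing on
$(0,\infty)$. Hence $\wh z$ converges in probability to its $(1-\alpha)$
quantile, and so does $\wh r$ by (i). This proves the claims under $H_0$. The
last claim follows from the definition of contiguity.\qed

\paragraph{Proof of Theorem~\ref{t:power}.}
(i) If the test does not reject, then $\sqrt N\|\Delta(C)\|\le W+\wh r$. By
Markov's inequality and \eqref{e:Lip},
$\wh z^{\,2}\le4E^*\|\xi^*\|_\star^2/\alpha$. Since $\wh\delta\le2$, the bounds
\eqref{e:mom} and Lemma~\ref{l:cert}(a) show that $E(W+\wh r)^2$ is at most
$v$ times a constant depending on $\alpha$. Now use $v\le256N\sigma_N^2$ and
Markov's inequality.

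By Wick's formula,
\[
E\|\wh C-C\|^2+E(\Tr\wh C-\tau)^2
=\frac1N\sum_hb_h\big\{(\Tr C_h)^2+\Tr(C_h^2)+2\|C_h\|^2\big\}\ge\sigma_N^2 .
\]
For an ergodic sequence the left side tends to zero by the mean ergodic
theorem.

(ii) The bound on $\sigma_N$ follows by summation. For the lower bound we work
in a subspace $\RR^2\otimes\RR^2$. If $C=\mathrm{diag}(x,1,1,1)$ in a product
basis, with $0<x\le1$, then
\begin{equation}\label{e:x}
\|\Delta(C)\|=\frac{2(1-x)}{3+x}\ge\frac{1-x}2 .
\end{equation}
Under the null hypothesis, let the four coordinates be independent, each with
autocovariance $\gamma_h=(1+|h|)^{-\beta}$. Under the alternative, change the
autocovariance of the first coordinate to
\[
(\gamma_h-\eta\gamma_N)_+\quad\text{if }\beta<1/2,\qquad
(1-\eta/\sqrt N)\gamma_h\quad\text{if }\beta>1/2 .
\]
These sequences are convex in $h\ge0$ and decrease to zero, so they are
autocovariances by P\'olya's criterion. Both processes lie in
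$\mathcal G_\beta$, and \eqref{e:x} gives the stated separation.

Let $\Gamma$ and $\Gamma'$ be the two $N\times N$ covariance matrices of the
first coordinate. The matrix
$\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma^{-1/2}$ is nonnegative definite, and we
claim that its Hilbert--Schmidt norm is at most $\eta$. This is clear for
$\beta>1/2$. For $\beta<1/2$, we have
$\Gamma-\Gamma'=\eta\gamma_N\mathbf 1\mathbf 1^T$, which has rank one. Moreover
$\gamma_N\mathbf 1\mathbf 1^T\le\Gamma$, because $(\gamma_h-\gamma_N)_+$ is
also an autocovariance. This proves the claim. The Kullback--Leibler
divergence is therefore at most $\eta^2/2$, and Pinsker's inequality bounds the
total variation distance by $\eta$.\qed

\section{Proofs of the results of Sections~\ref{s:det} and~\ref{s:ng}}

\paragraph{Proof of Theorem~\ref{t:mean}.}
(i) The sequence $\{\widetilde X_n\}$ is centered, stationary and Gaussian. Its
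covariance is a linear combination of the operators $A\kp B_h$, so it is
separable. If it is zero, the test does not reject. Otherwise
Theorem~\ref{t:level} applies.

(ii) We may assume $EX_n=0$. A tilde marks quantities computed from
\eqref{e:filter}. The difference $d(\omega)-\widetilde d(\omega)$ is a linear
combination of at most $2N$ observations, with coefficients bounded by
$N^{-1/2}\min\{1,\pi/(\ell|\omega|)\}$. By Lemma~\ref{l:m},
\[
\nu_4\big(d(\omega)-\widetilde d(\omega)\big)
=O\big(\min\{1,(\ell|\omega|)^{-1}\}\big),\qquad
\nu_4(X_n-\widetilde X_n)=O(\ell^{-1/2}).
\]
Hence $E|d-\widetilde d|_4^4=O(1/\ell)$. By \eqref{e:cont}, filtering changes
$\wh u$ and $\wh v$ by $o_P(1)$. Since $\wh C=\int I$, it changes $\wh C$ in
$\|\cdot\|_\star$ by at most
\[
2\int\|d-\widetilde d\|\,(\|d\|+\|\widetilde d\|)
=O_P(\ell^{-1}\log\ell)=o_P(N^{-1/2}).
\]
The covariance matrix of the $e_n$ has operator norm at most $q$, so
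\[
E^*\|\xi^*-\widetilde\xi^*\|_\star^2
\le\frac qN\sum_n\|X_n\otimes X_n-\widetilde X_n\otimes\widetilde X_n\|_\star^2
=O_P(q/\ell)=o_P(1).
\]
The statistic $\wh T^{1/2}$ thus changes by $o_P(1)$, and the critical value
has the same limit as in the proof of Theorem~\ref{t:free}(ii).

(iii) Let $\{X_n\}$ be a stationary Gaussian alternative. By the
Cauchy--Schwarz inequality, $C$ is at most $S$ times its block diagonal part.
Hence $C\le C':=S\,(\mathrm{Id}\kp\Tr_1C)$. Let $Z$ be an independent centered
Gaussian element with covariance $C'-C$. The sequence $\{X_n+Z\}$ is stationary
and Gaussian, and its covariance $C'$ is separable. An invariant test has the
same rejection probability for both sequences.\qed

\paragraph{Proof of Theorem~\ref{t:ng}.}
(i) The coordinates of $\xi$, of its partial traces and of its trace are
centered bounded quadratic forms. By the first property of the class,
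\eqref{e:mom} and Lemma~\ref{l:v},
\[
EW^2\le4E\|\xi\|_\star^2\lesssim\kappa v_1 .
\]
Put $Q=\int(\Tr f)\|d\|^2$. Then $EQ=v_1$, and the Cauchy--Schwarz inequality
gives $\wh v\ge Q^2/v_1$. Since $Q$ is a nonnegative quadratic form, we can
write $Q/v_1=\sum_ip_i\zeta_i^2$. Here the $\zeta_i$ are linear forms with
variance one, and the $p_i\ge0$ sum to one. Thus
\[
P(Q/v_1<t^2/2)\le P\Big(\sum_ip_i1\{|\zeta_i|<t\}>1/2\Big)\le2\lambda t .
\]
With $t=\alpha/(4\lambda)$, we get $\wh v\ge t^4v_1/4$ outside an event of
probability at most $\alpha/2$. Under $H_0$ we have $\wh T=W^2$, so Markov's
inequality gives the level for a suitable $K=K(\alpha,\lambda)$.

For the power, note that $E\|d\|^4\le(1+2\kappa)(\Tr f)^2$. Hence
$E\wh v\le6\kappa v_1$ on the class, and $E\wh v\le6v_1$ in the Gaussian case.
If the test does not reject, then $N\|\Delta(C)\|^2\le2W^2+2K\kappa\wh v$. Both
bounds follow from Markov's inequality and $v_1\le N\sigma_N^2$.

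(ii) Put $\theta=\frac12\min\{1,\sqrt{(\kappa-1)/N}\}$, and work in
$\RR^2\otimes\RR^2$. Draw one fair sign. Given the sign, let the $X_n$ be iid
centered Gaussian with covariance $\mathrm{diag}(1\pm\theta,1,1,1)$. The
resulting sequence is stationary, and $(X_1,\dots,X_N)$ has the identity as its
covariance. So $H_0$ holds.

Let $\Pi$ be the projection, of rank $N$, onto the first coordinates of the
observations. A quadratic form with symmetric matrix $M$ has variance
\[
2\|M\|^2+2\theta^2\|\Pi M\Pi\|^2+\theta^2(\Tr M\Pi)^2
\le2\|M\|^2(1+2N\theta^2)\le2\kappa\|M\|^2 .
\]
A linear form with variance one is conditionally Gaussian with variance at
least $1/2$, so its density is at most one. The sequence therefore belongs to
$\mathcal L_N(\kappa,\lambda)$.

A test of level $\alpha$ must reject with probability at most $2\alpha$ given
the negative sign. This conditional law is the required alternative, since
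\eqref{e:x} gives $\|\Delta(C)\|\ge\theta/2$.

(iii) Use the construction in (ii) with $\theta=1/2$, but redraw the sign at
each time, independently, with probability $p>0$. The stationary version of
this sequence satisfies $H_0$ and $E\|X_n\|^4\le100$. It is
$L^4$--$m$--approximable, with geometrically decaying errors. For fixed $N$ and
$p\to0$, the law of $(X_1,\dots,X_N)$ converges in total variation to the
mixture in (ii). Hence the power against the iid Gaussian sequence with
covariance $\mathrm{diag}(1/2,1,1,1)$ is at most $2\alpha$.\qed

\end{document}
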